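# A short proof of rates of approximation of real-valued boolean functions by perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hlaváčková and Kůrková estimated by $N=\lceil (2d+1)^2H/\varepsilon^2\rceil$ the number of sigmoidal perceptrons needed to approximate $f:\{0,1\}^d\to\mathcal R$ within $\varepsilon$. Here $H>B_f^2-\|f\|^2$, and $B_f$ is the sum of the absolute values of the Fourier coefficients of $f$. We give a proof consisting of one chain of inequalities and one explicit network, with no appeal to an approximation theorem. The printed estimate needs two corrections: the norm must be normalized, and the claim can fail when $N\le d$. We prove it whenever $N>d$, and for every number of perceptrons we recover the bound that the original argument establishes.

## 1 Introduction

Rates of order $1/\sqrt n$ for networks with $n$ hidden units are usually derived from a theorem of Maurey [9], Jones [5] and Barron [1] on convex hulls in Hilbert spaces, which is proved by random sampling or by a greedy recursion. Hlaváčková and Kůrková [4] took this route for functions of $d$ boolean variables. They approximated the cosine by sigmoids, transferred this approximation to the cube to place $f$ in a closed convex hull of perceptrons, and applied Jones' theorem.

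The closest later work is that of Kůrková, Savický and Hlaváčková [7]. They proved estimates for approximation from orthonormal sets, developed further by Kůrková and Sanguineti [6]. Combining these with a representation of parities by threshold perceptrons, they obtained networks of size linear in $d$.

We follow the order of [7], selecting parities first and building perceptrons afterwards. Keeping the large Fourier coefficients is also familiar from Kushilevitz and Mansour [8]. Comparing discarded coefficients with retained ones is the standard device behind Stechkin-type inequalities, such as the bound $B_f^2/(4m)$ on the squared error of $m$ terms (see [2, 3, 6]). Our staircase of sigmoids is the one used in [4].

The bound $B_f^2/(4m)$ does not give the estimate of [4], since $H$ may be far smaller than $B_f^2$. Earlier arguments bring in $\|f\|$ through the Maurey–Jones–Barron theorem or through the finer estimates of [6, 7]. Our simplification is to remove that step. The quantity $B_f^2-\|f\|^2$ is the sum of the off-diagonal terms of a square, and the products of a retained and a discarded coefficient are among these terms. The proof therefore needs no sampling, recursion, optimization or description of a convex hull. The contribution is this proof; the linear dependence on $d$ that it yields is due to [7].

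## 2 Perceptron networks and the Fourier representation

Throughout, $\mathcal R$ is the set of real numbers, $d$ is a positive integer, and $\sigma:\mathcal R\to[0,1]$ is *sigmoidal*, i.e. it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Neither continuity nor monotonicity is assumed. Let $\mathcal P_d^n(\sigma,B)$ be the set of functions on $\{0,1\}^d$ of the form

$$\sum_{i=1}^n w_i\,\sigma(v_i\cdot x+b_i),\qquad w_i,b_i\in\mathcal R,\quad v_i\in\mathcal R^d,\quad \sum_{i=1}^n|w_i|\le B.$$

Zero weights are allowed, so these sets increase with $n$. Their union is denoted by $\mathcal P_d(\sigma,B)$.

We use the inner product $\langle f,g\rangle=2^{-d}\sum_x f(x)g(x)$, with norm $\|\cdot\|$ and closure $cl$. The $2^d$ parities $\chi_u(x)=(-1)^{u\cdot x}$, $u\in\{0,1\}^d$, form an orthonormal basis: they have norm one, and if $u_i\ne v_i$, flipping $x_i$ reverses the sign of $\chi_u\chi_v$. As in [4], put

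$$\tilde f(u)=\langle f,\chi_u\rangle,\qquad B_f=\sum_u|\tilde f(u)|.$$

Then $f=\sum_u\tilde f(u)\chi_u$ and $\|f\|^2=\sum_u\tilde f(u)^2\le B_f^2$.

## 3 The estimate of Hlaváčková and Kůrková

The main result of [4], stated in its abstract and in its Corollary 4.4, says that for every $H>B_f^2-\|f\|^2$ and every $\varepsilon>0$, a network with

$$N=\left\lceil\frac{(2d+1)^2H}{\varepsilon^2}\right\rceil$$

perceptrons approximates $f$ within $\varepsilon$. Two corrections are necessary.

First, the inner product is printed in [4] without the factor $2^{-d}$. The Cauchy–Schwarz inequality gives $B_f^2\le\sum_x f(x)^2$, so with that norm every $H>0$ would be admissible. A single perceptron would then approximate every function arbitrarily well. We therefore use the normalized norm, in which perceptrons have norm at most one, as the application of Jones' theorem in [4] requires.

Second, even in this norm the statement can fail for small $N$.

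**Example 3.1** Let $d=2$, let $\sigma$ be the Heaviside function and let $f(x)=(-1)^{x_1+x_2}$. Since $B_f=\|f\|=1$, we may take $H=1/100$ and $\varepsilon=1/2$, which gives $N=1$. No half-plane separates the two diagonals of the square. So a network with one perceptron, even with an output bias, takes the same value $c$ at a point where $f=1$ and at a point where $f=-1$. Its squared error is at least $\frac14\left((1-c)^2+(1+c)^2\right)\ge\frac12>\varepsilon^2$.

The reason is that Jones' theorem, applied with the weight bound $(2d+1)B_f$, gives the error $\sqrt{K/n}$ for

$$K>(2d+1)^2B_f^2-\|f\|^2.$$

This is Corollary 4.3 of [4]. In passing to Corollary 4.4 there, the factor $(2d+1)^2$ was applied to $\|f\|^2$ as well. Below we prove both the bound with $K$, for all $n$, and the sharper printed bound, for all $N>d$.

## 4 Rates of approximation by an explicit one-hidden-layer network

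**Theorem 4.1** *For every $f:\{0,1\}^d\to\mathcal R$, every $H>B_f^2-\|f\|^2$ and every integer $n>d$ there exists $f_n\in\mathcal P_d^n(\sigma,(2d+1)B_f)$ such that*

$$\|f-f_n\|<\sqrt{\frac{dH}{n}}.$$

**Proof:** Put $m=\lfloor (n-1)/d\rfloor\ge1$, so that $dm+1\le n\le 2dm$. Write $a_u=|\tilde f(u)|$. Let $S$ index the $m$ largest of these numbers (all of them if $m\ge 2^d$), and put $g=\sum_{u\in S}\tilde f(u)\chi_u$. For $u\notin S$ we have $ma_u\le\sum_{v\in S}a_v$. Hence

$$2m\|f-g\|^2=2m\sum_{u\notin S}a_u^2\;\le\;2\sum_{u\notin S}\sum_{v\in S}a_ua_v\;\le\;\sum_{u\ne v}a_ua_v=B_f^2-\|f\|^2<H,$$

where the last sum runs over ordered pairs. Thus $\|f-g\|^2<dH/n$.

Now consider the network

$$g_r(x)=\sum_{u\in S}\tilde f(u)\Big[\sigma(r)+2\sum_{j=1}^d(-1)^j\,\sigma\big(r(u\cdot x-j+\tfrac12)\big)\Big].$$

The constant perceptron $\sigma(r)$ is shared by all $u$. So there are at most $dm+1\le n$ perceptrons, and the absolute values of their output weights sum to at most $(2d+1)B_f$. As $r\to\infty$, the bracket tends to $1+2\sum_{j=1}^{u\cdot x}(-1)^j=(-1)^{u\cdot x}$. Thus $g_r\to g$ at each of the finitely many points of the cube, and we take $f_n=g_r$ with $r$ large enough. □

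The results of [4] follow by choosing $n$. We begin with the main estimate.

**Corollary 4.2** *Let $f:\{0,1\}^d\to\mathcal R$, $H>B_f^2-\|f\|^2$, $\varepsilon>0$ and $N=\lceil(2d+1)^2H/\varepsilon^2\rceil$. Then $f$ is approximated within $\varepsilon$ by a network with $\max\{N,d+1\}$ $\sigma$-perceptrons. If $H\ge\|f\|^2/(4d)$, then $N$ perceptrons suffice even when $N\le d$.*

**Proof:** Apply Theorem 4.1 with $n=\max\{N,d+1\}\ge dH/\varepsilon^2$. If $N\le d$ and $H\ge\|f\|^2/(4d)$, then $\varepsilon^2\ge(2d+1)^2H/d\ge4dH\ge\|f\|^2$, so the zero network suffices. □

In general $d+1$ cannot be replaced by $d$ here. For $d=1$ and $f(x)=(-1)^x$, every $H>0$ is admissible, while a single perceptron has constant sign and so has error at least $1/\sqrt2$.

Next we recover Corollary 4.3 and Theorem 4.2 of [4], with the same bound on the weights and no restriction on $n$.

**Corollary 4.3** *For every $f:\{0,1\}^d\to\mathcal R$, every $K>(2d+1)^2B_f^2-\|f\|^2$ and every positive integer $n$ there exists $f_n\in\mathcal P_d^n(\sigma,(2d+1)B_f)$ with $\|f-f_n\|\le\sqrt{K/n}$. In particular, $f\in cl\,\mathcal P_d(\sigma,(2d+1)B_f)$.*

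**Proof:** Since $\|f\|\le B_f$, we have $K>dB_f^2$. For $n>d$ apply Theorem 4.1 with $H=K/d$. For $n\le d$ take $f_n=0$, as $\|f\|^2\le B_f^2<K/n$. □

Finally, the estimate for functions with small support [4, Corollary 4.6] holds with no exceptional values of $N$.

**Corollary 4.4** *Let $k$ be a positive integer, let $f:\{0,1\}^d\to[0,1]$ be nonzero at no more than $k$ points, and let $H>k^2-\|f\|^2$. Then for every $\varepsilon>0$, $f$ is approximated within $\varepsilon$ by a network with $\lceil(2d+1)^2H/\varepsilon^2\rceil$ $\sigma$-perceptrons.*

**Proof:** Each $|\tilde f(u)|$ is at most $k2^{-d}$, so $B_f\le k$. Also $\|f\|^2\le k2^{-d}\le k^2/2$, so $H>\|f\|^2$. Both conditions on $H$ in Corollary 4.2 are satisfied. □

## 5 Conclusion

The rates of [4] follow from expanding the square $B_f^2$ and writing down one network built on the largest Fourier coefficients of $f$. The argument uses only the orthonormality of parities and the two limits of $\sigma$. It keeps the term $-\|f\|^2$ and the original bound on the output weights, and for networks with more than $d$ hidden units it gives the factor $d$ in place of $(2d+1)^2$.

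## References

1. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945, 1993.
2. Foucart, S., Rauhut, H.: *A Mathematical Introduction to Compressive Sensing* (Section 2.1). New York: Birkhäuser, 2013.
3. Gilbert, A.C., Strauss, M.J., Tropp, J.A., Vershynin, R.: One sketch for all: fast algorithms for compressed sensing. In *Proceedings of STOC'07* (pp. 237–246). ACM, 2007.
4. Hlaváčková, K., Kůrková, V.: Rates of approximation of real-valued boolean functions by neural networks. In *Proceedings of ESANN'96* (pp. 167–172). D-Facto, 1996.
5. Jones, L.K.: A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics* 20, 608–613, 1992.
6. Kůrková, V., Sanguineti, M.: Bounds on rates of variable-basis and neural-network approximation. *IEEE Transactions on Information Theory* 47, 2659–2665, 2001.
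7. Kůrková, V., Savický, P., Hlaváčková, K.: Representations and rates of approximation of real-valued Boolean functions by neural networks. *Neural Networks* 11, 651–659, 1998.
8. Kushilevitz, E., Mansour, Y.: Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing* 22, 1331–1348, 1993.
9. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. Palaiseau: École Polytechnique, 1981.
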